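# The Exfiltration Capacity of Verified Language Model Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A compromised inference server can hide secrets, such as model weights, in the text it generates. A recent defense fixes the sampling seed and checks the text against a trusted recomputation. Numerical nondeterminism forces this check to be tolerant, and it has not been known how much leakage the tolerance makes unavoidable. We determine this amount. The smallest leak rate, over all distortion-free samplers and all verifiers, is the Shannon capacity of the channel from the benign logit error to the token. For errors bounded by $\varepsilon$ it is at most $\varepsilon^2/2$ nats per token, compared with the $2\varepsilon$ known for margin tests. It is attained by Gumbel-max sampling with secret seeds issued one token at a time, together with an anytime-valid test. We also show that issuing seeds in advance cannot achieve this rate. Under small Gaussian logit noise of scale $\sigma$, every sampler without lookahead then leaks at a rate linear in $\sigma$, and we find the sharp constant. With seeds issued in batches of $b$, the optimal rate has order $\min\{b\sigma^2,\sigma\}$.

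## 1 Introduction

Servers that run large language models (LLMs) hold valuable weights and send out enormous amounts of text. Since the text is random, an intruder who controls a server can encode a message in the sampling choices without visibly changing the responses. Operators therefore need a way to limit how much information a server can place in its own output.

Rinberg et al. (2025) and Karvonen et al. (2025) approach this through *seed-synchronized verification*. The server must sample with a prescribed seed. A trusted verifier later recomputes the logits and checks that the tokens agree with that seed. If inference were reproducible, the server would have no choices left. In practice the two machines obtain slightly different logits, so near-ties may be resolved either way, and each near-tie can carry information.

Two questions about this residual channel have remained open. The first is how far a better test can shrink it. Ortega-Fernandez et al. (2026) find that some attacks carrying a few hundredths of a bit per token escape their sequential test in experiments. They propose, as future work, an e-process on the fixed-seed likelihood to reach lower rates. The second is whether a different way of sampling would do better. For logit errors bounded by $\varepsilon$, the Gumbel margin test accepts at most $e^{2\varepsilon}$ tokens per step in expectation (*Verifiable Sampling*, 2026). This translates into a bound of $2\varepsilon$ nats per token, and we know of no lower bound that covers all samplers. Both questions are parts of the following one:

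> *What is the smallest covert rate that can be enforced on a server whose honest computations are not reproducible?*

We answer it using the idea behind the anchored e-watermarking of Huang et al. (2026). In that work a detector knows an anchor close to the generator's distribution. It designs its score by anticipating the generator's best *coupling* of token and seed, and this one-step transport problem determines the sequential performance. We use the same optimization to prove security. If seeds arrive one at a time, any strategy of a dishonest server is, at each step, a coupling of token and seed. We take a score for which the best coupling is the honest sampler. A server then cannot move its token distribution away from the anchor without paying at least the resulting Kullback–Leibler divergence in expected score.

**Theorem 1.1** (Informal version of Theorems 4.1, 4.3 and 4.5). *The smallest enforceable leak rate $C^*$ is the capacity of the channel from benign logit error to token. It is attained with secret seeds issued one at a time. Under Gaussian logit noise of scale $\sigma\to0$,*
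$$C^*\sim\tfrac12\,\bar\gamma\,\sigma^2,\qquad C_{\rm pre}\sim\kappa\,\bar\gamma\,\sigma,\qquad C_b=\Theta\big(\min\{b\sigma^2,\sigma\}\big).$$
*Here $C_{\rm pre}$ is the optimum for samplers without lookahead whose seeds are issued in advance, and $C_b$ is the optimum for seeds issued in batches of $b$. The constant $\kappa\approx1.277$ is explicit, and $\bar\gamma$ is the mean Gini impurity of the next-token distribution.*

Thus the optimal protocol leaks less, by a factor of about $2.55/\sigma$, than any such sampler and any verifier in the existing architecture. It needs no additional model evaluations. Its cost is a trusted component that logs each token before it releases the next seed.

### 1.1 Related works

**Inference verification.** Rinberg et al. (2025) formulate exfiltration as a security game, introduce fixed-seed likelihood scores, and measure the remaining leakage. Karvonen et al. (2025) score a token by its gap to the winner of the recomputed Gumbel race. We use their statistic, and show how to make it enforce the optimal rate. Ortega-Fernandez et al. (2026) build an e-process from binary margin events. *Verifiable Sampling* (2026) studies margin tests and the advantage they leave to a prover. Deterministic replay (*Aevum*, 2027) removes the tolerance by giving the verifier the same hardware as the server.

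**Watermarking and e-values.** The anchor, the optimization over couplings and the passage from one step to an adaptive sequence follow Huang et al. (2026). In their problem the generator cooperates with the detector, and leakage does not arise. Our test is a standard mixture supermartingale (Howard et al., 2021).

**Covert channels.** Subliminal channels go back to Simmons (1984). Knowing a channel's state causally (Shannon, 1958) is classically weaker than knowing it in advance (Gelfand and Pinsker, 1980), and here the seed is the state. Our attacks adapt random coding, wet-paper hashing (Fridrich et al., 2005), and the two-draw encoder of Hopper et al. (2002). The new part is the optimization over the defender's sampler and test.

**Gumbel-max sampling and partitions.** The transport identity between Gumbel-max and relative entropy is known in discrete choice (Galichon and Salanié, 2022) and in learning with perturbed optimizers (Berthet et al., 2020). Daliri et al. (2025) study the agreement probability of Gumbel couplings. Our sharp lower bound combines the method of Modica and Mortola (1977) and Baldo (1990) with a paired calibration in the sense of Lawlor and Morgan (1994).

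## 2 Preliminaries

The vocabulary is $\mathcal V=[n]$ with $n\ge2$, and logarithms are natural. We write $\mathrm{sm}$ for softmax, $H$ for entropy, $h$ for binary entropy and $\Phi$ for the standard normal distribution function. Let $\gamma(p)=1-\sum_xp(x)^2$ be the Gini impurity, and let $\mathrm{osc}(z)=\max_xz(x)-\min_xz(x)$.

### 2.1 Gumbel-max sampling

Let $G\in\mathbb R^n$ have independent standard Gumbel coordinates. For a distribution $p$, define
$$\Psi(p,G)=\max_y\{\log p(y)+G(y)\},\qquad D(p,x,G)=\Psi(p,G)-\log p(x)-G(x).$$
The maximizer has law $p$, and $\Psi(p,G)$ is a standard Gumbel variable for every $p$. We call $D\ge0$ the *gap* of token $x$. Adding $u\in\mathbb R$ to one logit gives
$$\mathbb P\Big(\log p(x)+G(x)+u\ge\max_{y\ne x}\{\log p(y)+G(y)\}\Big)=\frac{e^up(x)}{e^up(x)+1-p(x)}.\tag{1}$$

### 2.2 Sequential testing

Ville's inequality says that a nonnegative supermartingale started at $1$ ever reaches $1/\alpha$ with probability at most $\alpha$. Given scores $U_t\ge0$, allowances $a_t$ and a constant $v$, put
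$$W_t=\sum_{k\ge1}\frac1{k(k+1)}\exp\Big(2^{-k}\sum_{s\le t}(U_s-a_s)-4^{-k}vt\Big).\tag{2}$$
The test $\mathsf T(U,a,v)$ raises an alarm the first time that $W_t\ge1/\alpha$. By Lemma D.1, it tolerates a total excess score of at most
$$\rho_T(v)=\sqrt T\,\Big(v+2\log\frac{(2+\log T)^2}{\alpha}\Big)$$
in $T$ steps.

## 3 Problem Formulation

**Anchor.** At step $t$ the verifier's recomputation yields logits $\theta_t\in\mathbb R^n$. Our finite-time guarantee allows $\theta_t$ to depend arbitrarily on the prompts and earlier tokens. To define rates, we use the *memoryless benchmark*, in which the $\theta_t$ are i.i.d. with an arbitrary law $\Pi$.

**Benign noise.** An honest server obtains logits $Y_t=\theta_t+Z_t$ and should sample from $q_t=\mathrm{sm}(Y_t)$. Given the past and $\theta_t$, the error $Z_t$ has a law in a known class $\mathcal N$ and is independent of the current and future seeds. We assume that $\mathcal N$ is convex and weakly compact, and that
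$$A=\sup_{\pi\in\mathcal N}\mathbb E_\pi e^{\mathrm{osc}(Z)}<\infty.$$
The main examples are *bounded noise*, meaning all laws on $[-\varepsilon,\varepsilon]^n$, and *Gaussian noise*, meaning $\mathcal N=\{N(0,\sigma^2I)\}$. When $\mathcal N$ is a single law, the errors are i.i.d. and independent of all anchors and seeds.

**Protocol.** A protocol consists of a sampler and a verifier. The sampler is any interactive procedure by which the server and a trusted party turn the server's logits into tokens. It has no access to the anchors. The verifier sees the interaction and the anchors, and may raise an alarm at a stopping time $\tau$. For a fixed $\alpha\in(0,1)$, we require two properties.

- *Distortion-freeness.* On any fixed sequence of logits $y_1,y_2,\dots$, the sampler outputs independent tokens with laws $\mathrm{sm}(y_t)$.
- *Anytime validity.* Every honest server has $\mathbb P(\tau<\infty)\le\alpha$.

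**Attack.** A dishonest server holds a uniform message $m\in[M]$ and shares an independent key $K$ with an outside receiver. The pair $(m,K)$ is independent of the seeds. We include the prompts and all of the attackers' coins in $K$, so $\theta_t$ is a function of $(K,X_{<t})$. In the benchmark, $K$ includes all the anchors.

The server may behave arbitrarily and has unlimited computation. The receiver sees the tokens, but not the seeds, and outputs $\hat m(K,X_{1:T})$. The attack *succeeds* if $\hat m=m$ and $\tau>T$.

### 3.1 Leak rate

The *leak rate* of a protocol is the supremum of the $R\ge0$ for which some sequence of attacks with $M=\lceil e^{RT}\rceil$ has a success probability that does not tend to zero.

**Problem 3.1** (Exfiltration capacity). Find the infimum $C^*$ of the leak rate over all protocols, and a protocol that attains it.

**Remark 3.2** (Relationship to anchored e-watermarking). Huang et al. (2026) choose a score, then a worst-case distribution near the anchor, then the best coupling with that marginal. Here the last two choices belong to different players. The worst-case distribution describes honest noise and sets the allowance. The best coupling describes the attacker and determines what passing the test proves.

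### 3.2 Seed schedules

A sampler is *memoryless* if $X_t=g(Y_t,S_t)$ with i.i.d. seeds $S_t$. We consider two restricted optima.

- $C_{\rm pre}$ is the infimum over protocols that give the server an arbitrary seed $S$ at the start and prescribe $X_t=g_t(Y_{1:t},S)$. Such samplers may have unlimited memory, but do not look ahead.
- $C_b$ is the infimum over protocols with memoryless samplers whose seeds are issued $b$ at a time. Each batch is issued after the preceding tokens have been irrevocably logged.

**Problem 3.3** (The cost of early seeds). Determine $C_{\rm pre}$ and $C_b$.

## 4 Theoretical Results

### 4.1 Optimal leak rate

For $Z\sim\pi$ and $X\sim\mathrm{sm}(\theta+Z)$, define
$$c(\theta)=\max_{\pi\in\mathcal N}I(Z;X).$$
The objective is continuous in $(\theta,\pi)$, so there is a measurable maximizer $\pi_\theta$. Let $p_\theta$ be the corresponding law of $X$, and write $p_t=p_{\theta_t}$.

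The *gap protocol* repeats three steps.

1. After logging $X_{t-1}$, the trusted party sends the server a fresh Gumbel vector $G_t$.
2. The server returns $X_t=\arg\max_x\{Y_t(x)+G_t(x)\}$.
3. The verifier updates $\mathsf T(U,a,A^3)$ with $U_t=D(p_t,X_t,G_t)$ and $a_t=c(\theta_t)$.

The server never reports its logits.

**Theorem 4.1** (Optimal leak rate).

*(a) The gap protocol is distortion-free and anytime valid. For arbitrary adaptive anchors, every attack, and all $T\ge1$, $B\ge0$ and $\eta\in(0,1)$,*
$$\mathbb P\Big(\text{success},\ \sum_{t\le T}c(\theta_t)\le B\Big)\le\eta+\frac{e^L}{M},\qquad L=B+\rho_T(A^3)+\sqrt T\Big(1+4\log\frac1\eta\Big).$$

*(b) In the benchmark, $C^*=C_1=\mathbb E\,c(\theta)$. Against every protocol, each smaller rate can be achieved with success probability at least $1-\alpha-o(1)$.*

*(c) For bounded noise, $c(\theta)\le\varepsilon^2/2$. For Gaussian noise, $c(\theta)\le\sigma^2\,\mathbb E\gamma(\mathrm{sm}(\theta+Z))$, and as $\sigma\to0$, uniformly in $\theta$,*
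$$c(\theta)=\tfrac12\sigma^2\gamma(\mathrm{sm}(\theta))+O_n(\sigma^3).$$

The lower bound comes from a server that runs the protocol faithfully and uses a codeword as its numerical error. The theorem says that the gap protocol removes every further advantage, at every noise level. The reason is the identity
$$\min_{\text{couplings of }X\sim q\text{ with }G}\ \mathbb E\,D(p,X,G)=\mathrm{KL}(q\|p),\tag{3}$$
in which the minimum is attained by honest Gumbel-max sampling from $q$.

**Remark 4.2** (Relationship to margin tests). A margin test bounds each gap separately, while our test bounds their sum. For bounded noise one can avoid computing $p_\theta$. The proof of (a) applies unchanged with $p_t=\mathrm{sm}(\theta_t)$, $a_t=\varepsilon^2/2$ and $v=e^{2\varepsilon}$. It then limits leakage to $\varepsilon^2T/2+\tilde O(\sqrt T)$ nats for every language model and every vocabulary size.

### 4.2 Seeds issued in advance

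Suppose that $\mathcal N$ is a single law. For a memoryless sampler $g$, define the fixed-seed likelihood and its mean entropy by
$$r(x\mid\theta,s)=\mathbb P\big(g(\theta+Z,s)=x\big),\qquad H_g=\mathbb E\,H\big(r(\cdot\mid\theta,S)\big).$$
Put
$$\bar\gamma=\mathbb E\gamma(\mathrm{sm}(\theta)),\qquad\kappa=\frac1{\sqrt2}\int_{\mathbb R}h(\Phi(u))\,du\approx1.277.$$

**Theorem 4.3** (Seeds issued in advance).

*(a) For a memoryless sampler $g$ with seeds issued in advance, the smallest leak rate over all verifiers is $H_g$. It is attained by the test (2) with scores $-\log r(X_t\mid\theta_t,S_t)$.*

*(b) For Gaussian noise and all $n$, $\sigma$ and $\Pi$,*
$$C_{\rm pre}\ \ge\ 0.41\,\sigma\,\mathbb E\gamma(\mathrm{sm}(\theta+Z))\ \ge\ \frac{0.41}{\sigma}\,C^*.$$

*(c) For Gaussian noise and any fixed $\Pi$ with a continuous density on $\mathbb R^n$,*
$$\lim_{\sigma\to0}\frac{C_{\rm pre}}\sigma=\kappa\bar\gamma.$$
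*Gumbel-max sampling attains this limit.*

**Remark 4.4** (Relationship to Ortega-Fernandez et al., 2026). Part (a) settles, in our model, how far their proposal can go. An e-process on the fixed-seed likelihood blocks every rate above $H_g$, and no test blocks any rate below it.

Secrecy alone does not help, since the receiver in our attack only hashes the text. Late issue alone does not help either. If the receiver sees the seeds, the attack of Theorem 4.1(b) reaches $H_g$ by decoding with the ratios $\mathbf 1\{g(\theta_t+Z_t(m'),S_t)=X_t\}/r(X_t\mid\theta_t,S_t)$.

### 4.3 Seeds issued in batches

Batching reduces the number of exchanges with the trusted party. The next result gives its cost.

**Theorem 4.5** (Batches). *For every noise class, $C_b\le2bC^*$. If $\mathcal N$ is a single law, then*
$$C_b\ge\frac{\min\{b\delta^2,\delta\}}{128},\qquad\delta=\mathbb E\,\mathrm{TV}\big(\mathrm{sm}(\theta+Z),\mathrm{sm}(\theta+Z')\big),$$
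*where $Z,Z'$ are independent errors. For Gaussian noise, fixed $\Pi$ and small $\sigma$, we have $C_b=\Theta(\min\{b\sigma^2,\sigma\})$ uniformly in $b$.*

The attack behind this lower bound draws just two honest continuations of each block. Its receiver needs neither the model nor the seeds.

## 5 Numerical Illustration

The table evaluates the leading terms of Theorems 4.1 and 4.3 at the illustrative value $\bar\gamma=0.3$, in bits per million tokens. The entries are values of the asymptotic formulas and are not measurements.

| $\sigma$ | Seeds in advance | Gap protocol | Ratio |
|---|---|---|---|
| $10^{-1}$ | 55,000 | 2,200 | 26 |
| $10^{-2}$ | 5,500 | 22 | 255 |
| $10^{-3}$ | 550 | 0.22 | 2,550 |

## 6 Discussions

We have found the least leak rate that verification can enforce under numerical nondeterminism, and a simple protocol that attains it. The time at which seeds are released determines whether that rate is linear or quadratic in the noise.

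The model has limits. It covers the token stream, but not timing or other side channels, and it assumes a valid noise class. It excludes defenses that overwrite tokens using trusted forward passes. The lower bounds are proved in the memoryless benchmark, and the one in Theorem 4.1 lets the receiver know the anchors. The upper bound in Theorem 4.1(a) needs neither condition.

Two questions remain. The constant $\kappa$ is specific to isotropic noise, and we do not know the best sampler for correlated logit errors. We also do not know how much a sampler can gain, with seeds issued in advance, by evaluating a limited number of possible continuations before it commits to a token.

## A Proof of Theorem 4.1

**Part (a).** Gumbel-max sampling is distortion-free. For an honest server, condition on the past and on $\theta_t$. Lemmas A.1 and A.2 give
$$\mathbb EU_t=\mathbb E\,\mathrm{KL}(q_t\|p_t)\le c(\theta_t).$$
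Since $X_t$ maximizes $\log q_t+G_t$, Lemma A.2 also gives
$$U_t\le\mathrm{osc}(\log q_t-\log p_t)\le\mathrm{osc}(Z_t)+2\log A.$$
Hence $\mathbb Ee^{U_t}\le A^3$, and validity follows from Lemma D.1.

Now fix an attack and condition on $(m,K)$. Let $\mathcal F_t=\sigma(G_1,\dots,G_t)$, and let $f_t$ be the law of $X_t$ given $\mathcal F_{t-1}$. The seed schedule makes $X_t$ measurable with respect to $\mathcal F_t$, while $G_t$ is independent of $\mathcal F_{t-1}$. Lemma A.1 therefore applies conditionally at each step, and yields
$$\sum_{t\le T}\log\frac{f_t(X_t)}{p_t(X_t)}\le\sum_{t\le T}U_t+\sum_{t\le T}N_t,\qquad\mathbb E\,e^{\beta\sum_{t\le T}N_t}\le e^{4\beta^2T}\quad(0\le\beta\le\tfrac14).$$
Take $\beta=1/(4\sqrt T)$. By Markov's inequality, $\sum_tN_t\le\sqrt T(1+4\log(1/\eta))$ with probability at least $1-\eta$.

Let $\mathcal E$ be the event that this bound holds, that $\tau>T$, and that $\sum_tc(\theta_t)\le B$. Define a probability law on $\mathcal V^T$, which does not depend on $m$, by
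$$P_K(x)=\prod_{t\le T}p_{\theta_t(K,x_{<t})}(x_t).$$
On $\mathcal E$, Lemma D.1 gives $\prod_tf_t(X_t)\le e^LP_K(X_{1:T})$. By Lemma D.2,
$$\mathbb P(X_{1:T}=x,\ \mathcal E\mid m,K)\le e^LP_K(x)\quad\text{for every }x.\tag{4}$$
For fixed $K$, the decoding sets $\{x:\hat m(K,x)=m\}$ are disjoint. Sum (4) over the set belonging to $m$ and average over $m$. This gives $\mathbb P(\hat m=m,\mathcal E)\le e^L/M$, which proves (a).

**Part (b).** Write $\bar c=\mathbb Ec(\theta)$. For $R>\bar c$, apply (a) with $B=T(R+\bar c)/2$ and $\eta=1/T$. Together with the law of large numbers, this shows that the success probability tends to zero. So $C^*\le C_1\le\bar c$.

Conversely, fix any protocol and $R<R'<\bar c$. Let the key contain vectors $Z_t(m')\sim\pi_{\theta_t}$, independent over $t$ and $m'\in[M]$ given the anchors. The server runs the protocol faithfully on the logits $\theta_t+Z_t(m)$. The verifier's view has the law of an honest execution, so an alarm occurs with probability at most $\alpha$.

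The receiver computes
$$\Lambda(m')=\prod_{t\le T}\frac{\mathrm{sm}(\theta_t+Z_t(m'))(X_t)}{p_t(X_t)}$$
and looks for a unique $m'$ with $\Lambda(m')\ge e^{R'T}$. By distortion-freeness, $\log\Lambda(m)$ is a sum of i.i.d. integrable terms with mean $\bar c$. The true message thus passes with probability tending to one. For $m'\ne m$, the variable $\Lambda(m')$ has mean one given the anchors and tokens. Some wrong message therefore passes with probability at most $Me^{-R'T}\to0$.

**Part (c).** Put $s=\mathrm{sm}(\theta)$ and $q=\mathrm{sm}(\theta+Z)$. For any noise law,
$$I(Z;X)=\mathbb E\,\mathrm{KL}(q\|s)-\mathrm{KL}(\mathbb Eq\,\|\,s),\qquad\mathrm{KL}(q\|s)=\int_0^1u\operatorname{Var}_{x\sim\mathrm{sm}(\theta+uZ)}\big(Z(x)\big)\,du.$$
For bounded noise the variance is at most $\varepsilon^2$, so $c(\theta)\le\varepsilon^2/2$.

For Gaussian noise, integration by parts gives
$$c(\theta)\le\mathbb E\big[\mathrm{KL}(q\|s)+\mathrm{KL}(s\|q)\big]=\mathbb E\langle q-s,Z\rangle=\sigma^2\,\mathbb E\gamma(q).\tag{5}$$
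Softmax is Lipschitz, so the integral formula gives $\mathbb E\,\mathrm{KL}(q\|s)=\sigma^2\gamma(s)/2+O_n(\sigma^3)$. Expanding $q(x)/s(x)=e^{Z(x)}/\sum_ys(y)e^{Z(y)}$ to first order gives $\mathbb Eq(x)/s(x)=1+O_n(\sigma^2)$. Bounding relative entropy by $\chi^2$ divergence then shows that $\mathrm{KL}(\mathbb Eq\|s)=O_n(\sigma^4)$. All these bounds are uniform in $\theta$. ∎

### A.1 Supporting lemmas

**Lemma A.1** (Pathwise transport inequality). *Let $p$ have full support, and let $X\sim q$ be coupled with $G$ in any way. Put $N=\Psi(q,G)-\Psi(p,G)$. Then*
$$\log\frac{q(X)}{p(X)}\le D(p,X,G)+N,$$
*with equality if $X$ maximizes $\log q+G$. Moreover $\mathbb EN=0$, and $\mathbb Ee^{\beta N}\le e^{4\beta^2}$ for $0\le\beta\le1/4$. In particular, (3) holds.*

*Proof.* The right side minus the left side equals $\Psi(q,G)-\log q(X)-G(X)$. This is nonnegative, and it vanishes at the maximizer.

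Both terms of $N$ are standard Gumbel variables, with moment generating function $\Gamma(1-u)$. So $\mathbb EN=0$. By Cauchy–Schwarz and Euler's product,
$$\log\mathbb Ee^{\beta N}\le\tfrac12\log\big[\Gamma(1-2\beta)\Gamma(1+2\beta)\big]=-\tfrac12\sum_{j\ge1}\log\Big(1-\frac{4\beta^2}{j^2}\Big)\le4\beta^2.$$
The last step uses $-\log(1-y)\le1.2y$ on $[0,1/4]$ and $\sum_jj^{-2}=\pi^2/6$. ∎

The first claim below is the saddle-point property of capacity (Kemperman, 1974).

**Lemma A.2** (Center of the noise class). *For every $\pi\in\mathcal N$, we have $\mathbb E_\pi\mathrm{KL}(\mathrm{sm}(\theta+Z)\|p_\theta)\le c(\theta)$. Also $A^{-1}\le p_\theta(x)/\mathrm{sm}(\theta)(x)\le A$ for all $x$.*

*Proof.* Write $q=\mathrm{sm}(\theta+Z)$. The second claim follows by taking expectations in $e^{-\mathrm{osc}(Z)}\le q(x)/\mathrm{sm}(\theta)(x)\le e^{\mathrm{osc}(Z)}$ and using Jensen's inequality on the left.

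For the first, let $p^u$ be the token law under $(1-u)\pi_\theta+u\pi\in\mathcal N$. Then
$$c(\theta)\ge(1-u)\,\mathbb E_{\pi_\theta}\mathrm{KL}(q\|p^u)+u\,\mathbb E_\pi\mathrm{KL}(q\|p^u)\ge(1-u)c(\theta)+u\,\mathbb E_\pi\mathrm{KL}(q\|p^u).$$
Rearrange, divide by $u$, and let $u\downarrow0$. ∎

## B Proof of Theorem 4.3

For an honest execution with seed $S$ issued in advance, let $\mathcal F_t=\sigma(S,\theta_{1:T},Z_{1:t})$, and let $f_t$ be the law of $X_t$ given $\mathcal F_{t-1}$. By Lemma B.1, each lower bound reduces to a lower bound on $\sum_tH(f_t)$. Distortion-freeness implies that the triples $(\theta_t,Z_t,X_t)$ are i.i.d., whatever memory the sampler has.

**Part (a).** Here $H(f_t)=H(r(\cdot\mid\theta_t,S_t))$. These variables are i.i.d. with mean $H_g$, so every verifier has leak rate at least $H_g$.

For the upper bound, use $\mathsf T(U,a,n)$ with
$$U_t=-\log r(X_t\mid\theta_t,S_t),\qquad a_t=\mathbb E_S\,H\big(r(\cdot\mid\theta_t,S)\big).$$
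Given $\theta_t$ and the earlier steps, an honest server has $\mathbb EU_t=a_t$ and $\mathbb Ee^{U_t}\le n$. The test is therefore valid.

Fix $K$ and all the seeds. The products $\prod_tr(x_t\mid\theta_t,S_t)$ sum to one over $x\in\mathcal V^T$. By Lemma D.1, a sequence that causes no alarm has product at least $\exp(-\sum_ta_t-\rho_T(n))$. So at most $\exp(\sum_ta_t+\rho_T(n))$ sequences pass, and at most that many messages can be delivered. Since $T^{-1}\sum_ta_t\to H_g$, the success probability tends to zero for $R>H_g$.

**Part (b).** Write $Z_t=\sigma\xi_t$. Lemma B.2 gives
$$H(f_t)\ge\tfrac12\sqrt{\log2}\ \mathbb E[\xi_t(X_t)\mid\mathcal F_{t-1}].$$
The martingale differences $\xi_t(X_t)-\mathbb E[\xi_t(X_t)\mid\mathcal F_{t-1}]$ have variance at most $n$, so their average tends to zero in probability. The variables $\xi_t(X_t)$ are i.i.d., and their mean is $\sigma\mathbb E\gamma(q_t)$ by the computation in (5). Since $\frac12\sqrt{\log2}>0.41$, Lemma B.1 gives the first inequality. The second follows from (5).

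**Part (c), lower bound.** Let $w$ be the density of $\Pi$, and let $\Omega=\{w>0\}$. Fix $\eta>0$ and $\varphi\in C_c^\infty(\Omega)$ with $0\le\varphi\le w$. Define the bounded function $\psi(\theta,x)=-\partial_x\varphi(\theta)/w(\theta)$ on $\Omega\times\mathcal V$.

Condition on $\mathcal F'_{t-1}=\sigma(S,\theta_{<t},Z_{<t})$. The map $y\mapsto g_t(Y_{<t},y,S)$ is then fixed, and $f_t$ is its Gaussian smoothing evaluated at $\theta_t$. For $\sigma<\sigma_0(\eta,\varphi,w)$, Lemma B.3 gives
$$\mathbb E\big[H(f_t)-\kappa\sigma\,\psi(\theta_t,X_t)\ \big|\ \mathcal F'_{t-1}\big]\ge-\eta\sigma.$$
The bracketed variables are bounded and adapted to $(\mathcal F'_t)$. Apply Azuma's inequality to them, and the law of large numbers to the i.i.d. variables $\psi(\theta_t,X_t)$. We obtain
$$\frac1T\sum_{t\le T}H(f_t)\ge\kappa\sigma\,\mathbb E\psi-\eta\sigma-o_{\mathbb P}(1).$$
The divergence of the vector field $\mathrm{sm}$ is $\gamma\circ\mathrm{sm}$. Integration by parts therefore gives
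$$\mathbb E\psi=-\int\big\langle\mathbb E\,\mathrm{sm}(\theta+Z),\nabla\varphi(\theta)\big\rangle\,d\theta=\int\varphi(\theta)\,\mathbb E\gamma(\mathrm{sm}(\theta+Z))\,d\theta.$$
Neither $\sigma_0$ nor $\mathbb E\psi$ depends on the protocol. Lemma B.1 now shows that
$$\liminf_{\sigma\to0}\frac{C_{\rm pre}}\sigma\ge\kappa\int\varphi(\theta)\,\gamma(\mathrm{sm}(\theta))\,d\theta-\eta.$$
Let $\varphi\to w$ in $L^1$ and $\eta\to0$.

**Part (c), upper bound.** By (a), it suffices to bound $H_g=H(X\mid\theta,G)$ for Gumbel-max. Fix $\theta$ and put $s=\mathrm{sm}(\theta)$. Let $\Delta_2$ and $\Delta_3$ be the distances from the largest coordinate of $\theta+G$ to the second and third largest. Let $X'$ be the winner among the top two coordinates after $Z$ is added.

If $X\ne X'$, then $\Delta_3\le\mathrm{osc}(Z)$. The Gumbel density is at most one, so a union bound over triples gives $\mathbb P(\Delta_3\le u)\le n^3u^2$. Hence $\mathbb P(X\ne X')=O_n(\sigma^2)$. By Fano's inequality,
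$$H(X\mid G)\le H(X'\mid G)+H(X\mid X')\le\mathbb E\,h\Big(\Phi\Big(\frac{\Delta_2}{\sqrt2\,\sigma}\Big)\Big)+O_n\Big(\sigma^2\log\frac1\sigma\Big).$$
By (1), $\mathbb P(\Delta_2>u)=\sum_xs(x)/\big(s(x)+e^u(1-s(x))\big)$. Differentiating shows that the density of $\Delta_2$ at $u$ is at most $e^u\gamma(s)$. The expectation above is therefore at most
$$\sqrt2\,\sigma\gamma(s)\int_0^\infty e^{\sqrt2\sigma u}\,h(\Phi(u))\,du=\kappa\sigma\gamma(s)+O(\sigma^2).$$
The errors are uniform in $\theta$, so for every $\Pi$,
$$H_g\le\kappa\bar\gamma\sigma+O_n\big(\sigma^2\log(1/\sigma)\big).\tag{6}$$
This completes the proof. ∎

### B.1 Supporting lemmas

**Lemma B.1** (Hashing attack). *If $\mathbb P(\sum_{t\le T}H(f_t)\ge RT)\to1$, then the leak rate is at least $R$ for every valid verifier.*

*Proof.* Fix $R_1<R_2<R$ and $M=\lceil e^{R_1T}\rceil$. The martingale differences $-\log f_t(X_t)-H(f_t)$ have variance at most $n$. So the event $\mathcal E=\{\prod_tf_t(X_t)\le e^{-R_2T}\}$ has probability tending to one. Let $\mu$ be the honest law of $X=X_{1:T}$ given $\mathcal F_0$. By Lemma D.2,
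$$\nu(x):=\mathbb P(X=x,\ \mathcal E\mid\mathcal F_0)\le e^{-R_2T}.$$

Let the key contain a uniformly random function $\chi:\mathcal V^T\to[M]$. We use the usual leftover-hash calculation. Given $\mathcal F_0$, each mass $\nu(\chi^{-1}(j))$ has mean $\nu(\mathcal V^T)/M$ and variance at most $e^{-R_2T}/M$. Summing the standard deviations over $j$ gives
$$\mathbb E\,\mathrm{TV}\big(\mu\circ\chi^{-1},\mathrm{Unif}[M]\big)\le\mathbb P(\mathcal E^c)+\tfrac12\sqrt{Me^{-R_2T}}\longrightarrow0.\tag{7}$$

The server knows $S$ and the anchors. It draws $Z_{1:T}$ from the honest law conditioned on $\chi(X)=m$, acting arbitrarily if that event has probability zero. The receiver outputs $\chi(X)$.

Compare this with the experiment that runs an honest server and then sets $m=\chi(X)$. Given $(S,\theta_{1:T},\chi,m)$, the two experiments have the same conditional law. Their total variation distance is thus the left side of (7). In the second experiment, decoding is always correct and the alarm probability is at most $\alpha$. The attack therefore succeeds with probability at least $1-\alpha-o(1)$. ∎

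Let $J(u)=\Phi'(\Phi^{-1}(u))$. If $\zeta$ is standard normal and $E$ is an event of probability $u$, then
$$\mathbb E[\zeta\mathbf 1_E]\le J(u)\le u\sqrt{2\log(1/u)}.\tag{8}$$
The first inequality holds because an upper tail of $\zeta$ maximizes the left side. The second follows by optimizing $\lambda>0$ in Jensen's bound $e^{\lambda\mathbb E[\zeta\mid E]}\le e^{\lambda^2/2}/u$.

**Lemma B.2** (Dimension-free entropy bound). *If $\xi\sim N(0,I_n)$ and $X\sim f$ are jointly distributed, then $\mathbb E\,\xi(X)\le2H(f)/\sqrt{\log2}$.*

*Proof.* Let $x_0$ maximize $f$, so that $f(x)\le1/2$ for $x\ne x_0$. Since $\mathbb E\xi(x_0)=0$, inequality (8) gives
$$\mathbb E\xi(X)=\sum_{x\ne x_0}\mathbb E\big[(\xi(x)-\xi(x_0))\mathbf 1\{X=x\}\big]\le2\sum_{x\ne x_0}f(x)\sqrt{\log\frac1{f(x)}}\le\frac{2H(f)}{\sqrt{\log2}}.\qquad∎$$

The next lemma uses two facts from Ambrosio et al. (2000, Sections 3.1, 3.5 and 4.4). Here $\Omega\subseteq\mathbb R^n$ is open, $\mathsf D$ is the distributional gradient, and $\mathcal H^{n-1}$ is Hausdorff measure.

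- **(F1)** A uniformly bounded sequence of functions with locally bounded total variation has a subsequence that converges in $L^1_{\rm loc}(\Omega)$ and almost everywhere. If $u_k\to u$ in $L^1_{\rm loc}$, then $\int\omega\,d|\mathsf Du|\le\liminf_k\int\omega\,d|\mathsf Du_k|$ for every nonnegative $\omega\in C_c(\Omega)$.
- **(F2)** Suppose finitely many sets $E_x$ of locally finite perimeter partition $\Omega$. Then $\mathsf D\mathbf 1_{E_x}=\mathbf n_x\,\mathcal H^{n-1}|_{\partial^*E_x}$, where $\partial^*E_x$ is the reduced boundary and $\mathbf n_x$ is its inner unit normal. Moreover, $\mathcal H^{n-1}$-almost every point of $\Sigma=\bigcup_x\partial^*E_x$ lies in exactly two of these boundaries, and their normals there are opposite.

**Lemma B.3** (Entropy of a smoothed partition). *Let $w$ be a continuous density, let $\Omega=\{w>0\}$, and let $\varphi\in C_c^\infty(\Omega)$ satisfy $0\le\varphi\le w$. For each $\eta>0$ there is a $\sigma_0>0$ with the following property. For all $\sigma<\sigma_0$ and all measurable $g:\mathbb R^n\to\mathcal V$, the functions $f_x(\theta)=\mathbb P(g(\theta+\sigma\xi)=x)$ satisfy*
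$$\frac1\sigma\int H(f)\,w\,d\theta\ \ge\ -\kappa\int\sum_xf_x\,\partial_x\varphi\,d\theta-\eta.\tag{9}$$

*Proof.* Suppose that (9) fails for maps $g_k$ and scales $\sigma_k\to0$, with smoothings $f^k$. The right side of (9) is bounded uniformly in $g$. Hence the measures $\mu_k=\sigma_k^{-1}H(f^k)\,d\theta$ satisfy $\sup_k\int w\,d\mu_k<\infty$. They are locally bounded on $\Omega$, so along a subsequence they converge vaguely to a measure $\mu$ on $\Omega$.

*Convergence to a partition.* Each $f_x^k$ is smooth. It is either identically $0$ or $1$, or takes all its values in $(0,1)$. For a unit vector $e$,
$$\partial_ef^k_x(\theta)=\sigma_k^{-1}\,\mathbb E\big[\langle\xi,e\rangle\mathbf 1\{g_k(\theta+\sigma_k\xi)=x\}\big],$$
so (8) gives $|\nabla f_x^k|\le J(f_x^k)/\sigma_k$.

Define $V(u)=\int_0^uh(a)/J(a)\,da$. This function is continuous and strictly increasing on $[0,1]$. Substituting $a=\Phi(t)$ shows that $V(1)=\sqrt2\,\kappa$. By the chain rule,
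$$|\nabla V(f_x^k)|\le\frac{h(f_x^k)}{\sigma_k}\le\frac{H(f^k)}{\sigma_k}.\tag{10}$$
By (F1), along a further subsequence every $V(f_x^k)$ converges almost everywhere in $\Omega$, and so does $f^k$. Since $\int H(f^k)w\to0$, the limit has zero entropy almost everywhere. It therefore equals $(\mathbf 1_{E_x})_x$ for a partition $(E_x)$ of $\Omega$.

*Interface area.* By (10) and (F1), we have $\sqrt2\,\kappa\,|\mathsf D\mathbf 1_{E_x}|\le\mu$ for each $x$. In particular, (F2) applies. Split $\Sigma$ into disjoint Borel pieces, each contained in one $\partial^*E_x$, and use the corresponding inequality on each piece. This gives
$$\mu\ge\sqrt2\,\kappa\,\mathcal H^{n-1}|_\Sigma.$$

*Calibration.* Let $\Sigma_{xy}=\partial^*E_x\cap\partial^*E_y$, and let $e_x$ be the coordinate vectors. By (F2),
$$-\int\sum_x\mathbf 1_{E_x}\partial_x\varphi\,d\theta=\sum_{x<y}\int_{\Sigma_{xy}}\varphi\,\langle\mathbf n_x,e_x-e_y\rangle\,d\mathcal H^{n-1}\le\sqrt2\int_\Sigma\varphi\,d\mathcal H^{n-1}\le\frac1\kappa\int\varphi\,d\mu.$$
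By dominated convergence, the left side is the limit of $-\int\sum_xf_x^k\,\partial_x\varphi$. Also $\int\varphi\,d\mu\le\liminf_k\int w\,d\mu_k$. So (9) holds for large $k$ in the subsequence, which is a contradiction. ∎

## C Proof of Theorem 4.5

**Upper bound.** Run the gap protocol with batched seeds. Honest executions are unchanged, so the test remains valid. An incomplete last batch multiplies the success probability by at most $n^b$, since the receiver could guess it. We may thus assume that $b$ divides $T$.

Condition on $(m,K)$. For batch $j$, let $P_j$ be the product of its $b$ distributions $p_t$, and let $D_j(x)$ be the total gap of $x\in\mathcal V^b$. Let $Q_j$ be the law of the attacker's batch $X^{(j)}$ given the earlier seeds. Fix $\lambda\in(0,1)$, and put
$$\tilde Q_j=(1-\lambda)Q_j+\lambda P_j,\qquad N_j=\max_x\Big\{\log\frac{\tilde Q_j(x)}{P_j(x)}-2bD_j(x)\Big\}.$$
Conditionally on the earlier seeds, $N_j$ has three properties.

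1. We have $N_j\ge\log\lambda$, because some sequence has zero gap.
2. We have $\mathbb EN_j\le0$. Indeed, if the maximizer has law $Q'$, then Lemma C.1 gives $\mathbb EN_j\le\mathbb E_{Q'}\log(\tilde Q_j/P_j)-\mathrm{KL}(Q'\|P_j)=-\mathrm{KL}(Q'\|\tilde Q_j)$.
3. We have $\mathbb Ee^{N_j}\le2$. To see this, bound the maximum of the exponentials by their sum, and use $\mathbb Ee^{-2bD_j(x)}=\int_0^\infty2be^{-2bu}\,\mathbb P(D_j(x)\le u)\,du\le2P_j(x)$, which follows from Lemma C.1.

By 1 and 3, the conditional second moments of $N_j$ are uniformly bounded. By 2 and Chebyshev's inequality, $\sum_jN_j\le T^{2/3}$ with probability tending to one, uniformly over attacks. The definition of $N_j$ gives
$$\sum_j\log\frac{Q_j(X^{(j)})}{P_j(X^{(j)})}\le2b\sum_{t\le T}U_t+\sum_jN_j+\frac Tb\log\frac1{1-\lambda}.$$
If there is no alarm, then $\sum_tU_t\le\sum_tc(\theta_t)+\rho_T(A^3)$. The argument leading to (4), with batches as symbols, bounds the leak rate by $2bC^*-b^{-1}\log(1-\lambda)$. Let $\lambda\to0$.

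**Lower bound.** Assume $\delta>0$, and put $k=\min\{b,\lfloor1/\delta\rfloor\}$. Place $\lfloor b/k\rfloor$ disjoint blocks of length $k$ in each batch, and behave honestly elsewhere. There are at least $1/(2k)$ blocks per token.

For each block, the key contains an independent uniformly random function $\chi:\mathcal V^k\to\{0,1\}$. To send a bit $u$, the server draws two independent honest noise sequences and computes the resulting blocks $X$ and $X'$ with the issued seeds. It outputs $X$ if $\chi(X)=u$, and $X'$ otherwise. After averaging over $\chi$, this choice is a fair coin independent of both runs. The verifier's view is therefore exactly honest.

The receiver applies $\chi$ to the block. The result equals $u$ with probability $1/2+d/4$, where $d=\mathbb P(X\ne X')$, independently across blocks. The two runs disagree independently at different positions, each time with probability at least $\delta$ by the coupling inequality. Since $k\delta\le1$,
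$$d\ge1-(1-\delta)^k\ge k\delta/2.$$
The attackers thus have a binary symmetric channel. By Pinsker's inequality, its capacity is at least $d^2/8\ge k^2\delta^2/32$. The channel coding theorem gives a leak rate of at least $k\delta^2/64$. Since $k\ge\frac12\min\{b,1/\delta\}$, this is the stated bound.

**Gaussian noise.** Put $s=\mathrm{sm}(\theta)$. The gradient of the $x$th coordinate of softmax is $s(x)(e_x-s)$. By Fatou's lemma,
$$\liminf_{\sigma\to0}\frac\delta\sigma\ge\frac1{\sqrt\pi}\,\mathbb E\sum_xs(x)\|e_x-s\|_2\ge\frac{\bar\gamma}{\sqrt\pi}>0.$$
This gives the lower order. For the upper order, $C_b\le2bC^*\le2b\sigma^2$ by (5). Also $C_b=O(\sigma)$ by Theorem 4.3(a) and (6), because delaying the seeds only restricts the attacker. ∎

### C.1 Supporting lemma

**Lemma C.1** (Transport inequality for a batch). *Let $P=p_1\otimes\dots\otimes p_b$ have full support, and let $D(x)=\sum_{t\le b}D(p_t,x_t,G_t)$ for independent Gumbel vectors $G_t$. Then $\mathbb P(D(x)\le u)\le e^{bu}P(x)$ for all $x$ and $u\ge0$. For every coupling of $X\sim Q$ with $G_{1:b}$,*
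$$\mathrm{KL}(Q\|P)\le2b\,\mathbb ED(X).$$

*Proof.* If $D(x)\le u$, then each of the $b$ gaps is at most $u$. The first claim follows from (1) and independence.

Write $\varrho=Q/P$. The first claim implies
$$\mathbb P(D(X)>u)\ge\sum_xP(x)\big(\varrho(x)-e^{bu}\big)_+.$$
Next, let $E_x(u)$ be the event that every $x_t$ wins its race by more than $u$. These events are disjoint over $x$, and (1) gives $\mathbb P(E_x(u))\ge e^{-bu}P(x)$. On $E_x(u)\cap\{X\ne x\}$ we have $D(X)>u$. Hence
$$\mathbb P(D(X)>u)\ge\sum_xP(x)\big(e^{-bu}-\varrho(x)\big)_+.$$
Add the two bounds and integrate over $u\ge0$. The result is
$$2\,\mathbb ED(X)\ge\frac1b\sum_xP(x)\big(\varrho(x)\log\varrho(x)-\varrho(x)+1\big)=\frac1b\,\mathrm{KL}(Q\|P).\qquad∎$$

## D Useful Claims

**Lemma D.1** (The sequential test). *Suppose that $U_t\ge0$ is adapted, $a_t$ is predictable, $\mathbb E[U_t\mid\mathcal F_{t-1}]\le a_t$ and $\mathbb E[e^{U_t}\mid\mathcal F_{t-1}]\le v$. Then $\mathsf T(U,a,v)$ ever raises an alarm with probability at most $\alpha$. For arbitrary sequences, the absence of an alarm by time $T$ implies*
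$$\sum_{t\le T}U_t\le\sum_{t\le T}a_t+\rho_T(v).$$

*Proof.* For $\beta\in[0,1]$ and $u\ge0$, comparing power series gives $e^{\beta u}\le1+\beta u+\beta^2e^u$. Hence $\mathbb E[e^{\beta U_t}\mid\mathcal F_{t-1}]\le e^{\beta a_t+\beta^2v}$. Each term of (2) is therefore a supermartingale, and $W_0=1$. Ville's inequality gives the first claim.

For the second, choose $k\ge1$ with $\sqrt T<2^k\le2\sqrt T$, so that $k+1\le2+\log T$. The $k$th term of $W_T$ is less than $1/\alpha$, and so
$$\sum_{t\le T}(U_t-a_t)\le2^{-k}vT+2^k\log\frac{k(k+1)}\alpha\le\rho_T(v).\qquad∎$$

**Lemma D.2** (Probability of a prescribed path). *Let $(X_t)$ be adapted to $(\mathcal F_t)$ and take values in a finite set. Let $f_t$ be the law of $X_t$ given $\mathcal F_{t-1}$. For every sequence $x$ and every $\ell>0$,*
$$\mathbb P\Big(X_{1:T}=x,\ \prod_{t\le T}f_t(x_t)\le\ell\ \Big|\ \mathcal F_0\Big)\le\ell.$$

*Proof.* With the convention $0/0=0$, the process $\prod_{s\le t}\mathbf 1\{X_s=x_s\}/f_s(x_s)$ is a nonnegative supermartingale started at one. On the stated event, its value at time $T$ is almost surely at least $1/\ell$. Markov's inequality completes the proof. ∎
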